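# CERTIFYING RANKINGS WITH CALIBRATED PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leaderboards for large language models are computed from many pairwise comparisons, while anyone who wants to check them usually has far fewer. What should the ranking procedure reveal, and what should the validator test? We show that predicted win probabilities and calibration tests are a universal answer. Suppose that some interactive protocol lets an untrusted ranker with $N$ comparisons certify its ranking to a validator with $n$ comparisons. Then one fixed audit also certifies it, using $\widetilde O(n^2)$ comparisons at any fixed additional margin. The audit only compares predicted and observed win rates on slices of its data, and suitable predictions can be learned from $O(N)+\mathrm{poly}(n)$ comparisons. The exponent two is optimal for this audit. We then characterize the achievable pairs $(N,n)$, up to polynomial changes in each coordinate, by one kind of finite obstruction. Both results allow any utility class, an unknown context distribution, and any error metric that is stable under subsampling contexts.

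## 1 INTRODUCTION

Platforms such as Arena (Chiang et al., 2024) rank language models from votes on pairs of responses. Because preferences differ across users and tasks, the ranking by average utility need not agree with the ranking by win rate (Gölz et al., 2025). Anonymous (2027) call an error metric *statistically justifiable* if finitely many fresh comparisons can separate small error from large error. They show that ranking error is not justifiable in general, and propose metrics built from tests. These tests depend on whether the validator sees the ranking, predicted win probabilities, or the algorithm and its training data.

That proposal changes the quantity being validated, and it leaves open how the tests bear on the ranking itself. Calibration could be one useful check among many. A validator that inspects the training data, questions the ranker, or computes nonlinear statistics of the votes might certify much more. We therefore ask:

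*What must a ranking procedure reveal, and what must a validator test, to certify that a ranking is correct?*

We let the ranker and the validator interact arbitrarily. An honest ranker should be accepted when its ranking is good, and no ranker should be accepted when its ranking is bad. We make three contributions.

1. We prove that *calibration tests are universal* (Theorem 1). One audit, which sees only predictions at its own validation contexts, certifies every population that any sound protocol certifies. It needs about the square of that protocol's validation data, and the exponent cannot be lowered (Proposition 1). Prediction access is thus as powerful as algorithm access, up to this cost.
2. We characterize *how training data can replace validation data* (Theorem 2). Up to polynomial changes in $N$ and $n$, certification fails exactly when the utility class contains a finite configuration that we call a decoy. Ordinary justifiability is the special case of an unaided validator.
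3. We show that the savings from predictions can be arbitrarily large, and that the two sample sizes are governed by independent parameters (Proposition 2).

Section A discusses earlier work and the sources of our tools. Section B contains the proofs.

## 2 PROBLEM SETUP

There are $M\ge2$ models and a countable set $\mathcal X$ of contexts. A *utility class* $\mathcal H$ is any set of functions $u:\mathcal X\to[0,1]^M$. A *population* is a pair $(\mathcal D,u)$, where $u\in\mathcal H$ and $\mathcal D$ is any distribution on $\mathcal X$. For a list $z$ of contexts, $\mathcal D_z$ is its empirical distribution.

**Comparisons.** A comparison $(x,e,y)$ consists of a context $x\sim\mathcal D$, an independent model pair $e=(a,b)\sim\Pi$, and an outcome $y\sim\mathrm{Ber}(p^u_e(x))$. We orient pairs so that $a<b$, and $\Pi$ is known. Win probabilities follow the Bradley–Terry model,
$$p^u_e(x)=\frac1{1+\exp(-\beta(u(x,a)-u(x,b)))}.$$
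They lie in a closed interval $\mathbb I$ on which $p(1-p)\ge\rho>0$. A *predictor* $q$ assigns a value $q_e(x)\in\mathbb I$ to each context and pair. For vectors indexed by pairs, let $\|q-q'\|_\Pi=\sum_e\Pi(e)|q_e-q'_e|$. Constants may depend on $\beta$, and $\widetilde O$ hides logarithmic factors.

### 2.1 Error Metrics and Certification

We fix the reported output and write its error as $f(\mathcal D,u)\in[-1,1]$. Throughout, $\delta=10^{-6}$.

**Definition 1** (Stability). *The metric $f$ is* stable *if for every $\gamma>0$ there is an integer $s(\gamma)$ such that, for all populations and all $m\ge s(\gamma)$,*
$$\mathbb P_{z\sim\mathcal D^m}\big(|f(\mathcal D_z,u)-f(\mathcal D,u)|>\gamma\big)\le\delta .$$

Every justifiable metric is stable. Indeed, validators for a grid of thresholds give an $n$-sample estimator that is within $\gamma/2$ of $f$ except with probability $\delta/4$. Run it on $(\mathcal D_z,u)$. Unless a position of $z$ is drawn twice, its input is also a sample from $(\mathcal D,u)$. Hence $s(\gamma)=n^2/\delta$ works.

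**Ranking error.** Let $U_a=\mathbb E_{\mathcal D}[u(x,a)]$. List the numbers $U_b-U_a$ over all pairs in which the reported ranking places $a$ above $b$, and let $f_k$ be the $(k+1)$-st largest. In the absence of ties, the normalized Kendall–tau error is at most $k/\binom M2$ exactly when $f_k<0$. Separating $f_k\le-\gamma$ from $f_k\ge\gamma$ therefore validates ranking error with a margin. By Hoeffding's inequality, $f_k$ is stable with $s(\gamma)=O(\gamma^{-2}\log M)$ for every $\mathcal H$.

**Definition 2** (Certification). *In an $(N,n)$-*protocol*, an honest ranker holds $N$ comparisons $S$ and a validator holds $n$ independent comparisons $T$. They exchange arbitrary messages, after which the validator accepts or rejects.*

*The protocol is $\theta$-*sound *if, on every population with $f\ge\theta$, every ranker strategy is accepted with probability at most $1/3$. It* certifies $(\theta_0,\theta_1)$ *if it is $\theta_1$-sound and accepts the honest ranker with probability at least $2/3$ whenever $f\le\theta_0$.*

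A dishonest ranker may know the population. It learns about $T$ and the validator's randomness only through messages. Justifiability means that every pair $\theta_0<\theta_1$ can be certified with $N=0$. Prediction access corresponds to sending a predictor, and algorithm access to sending the code and $S$.

## 3 UNIVERSALITY OF CALIBRATION TESTS

### 3.1 The calibration audit

The audit receives a predictor $q$ and draws $m$ comparisons $(z_j,e_j,y_j)$. A *slice* $G$ is a set of position–pair combinations $(j,e)$. Its size is $|G|=\sum_{(j,e)\in G}\Pi(e)$. Its observed residual, and the expectation of that residual under $u$, are
$$Z(G)=\sum_{j:(j,e_j)\in G}\big(y_j-q_{e_j}(z_j)\big),\qquad R_u(G)=\sum_{(j,e)\in G}\Pi(e)\big(p^u_e(z_j)-q_e(z_j)\big).$$
For $\Lambda\ge6$, define the tolerance $r(G)=2\sqrt{\Lambda|G|}+2\Lambda$. We say that $G$ *exposes* $u$ if $|R_u(G)|>2r(G)$.

**Definition 3** (Audit). *The $(m,\Lambda,\theta)$-*audit *has two steps.*

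1. *Looking only at the contexts $z_j$ and the predictions there, select by a fixed rule at most $\exp(\Lambda)/200$ slices that together expose every $u\in\mathcal H$ with $f(\mathcal D_z,u)\ge\theta$. Reject if no such family exists.*
2. *Accept if and only if $|Z(G)|\le r(G)$ for every selected slice.*

The first step asks whether calibration on a limited number of slices would rule out every bad explanation of the data. The second step checks calibration on those slices, with a Bonferroni correction. Outcomes are used nowhere else.

### 3.2 The audit matches every protocol

**Theorem 1** (Calibration tests are universal). *There is a constant $C$ with the following property. Let $f$ be stable, let $n\ge1$, and suppose that*
$$\Lambda=Cn\log(mM),\qquad m\ge\max\{s(\gamma),\;Cn\Lambda\log(mM)\}.$$
*In particular, $m=s(\gamma)+\widetilde O(n^2)$ suffices. Then:*

*(i) For every predictor, the $(m,\Lambda,\theta)$-audit accepts with probability at most $0.01$ whenever $f\ge\theta+\gamma$.*

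*(ii) For every $\theta$-sound $(N,n)$-protocol, there is a learner that outputs a predictor from $O(N+m^3)$ comparisons. On every population where the protocol accepts its honest ranker with probability at least $2/3$, the audit accepts the learned predictor with probability at least $0.9$.*

The audit depends on the competing protocol only through $n$. Its sample size does not depend on $N$, on the number of contexts, or on the amount of communication. The guarantee also holds population by population. It therefore applies to unrestricted utilities, where no protocol certifies all correct rankings but some rankings can still be certified.

The proof first reduces the protocol to a statistic $V_S(T)$. If this statistic accepts outcomes simulated from $q$, then the derivatives of a smoothed version of it supply slices that expose every bad utility. The audit never learns $S$ or $V_S$. It only needs some suitable family to exist, and it may select a different one. The learner handles this by making real and simulated outcomes look alike to the protocol and to the audit at once.

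**Proposition 1** (The exponent is optimal). *For every $\zeta\in(0,1)$ and all large $k$, there are a class $\mathcal H$, a metric with $s(\gamma)=1$, a threshold $\theta$, and a population with the following properties. A $\theta$-sound $(0,O_\zeta(\sqrt k))$-protocol accepts the population with probability at least $2/3$. For every $m\le k^{1-\zeta}$, every $\Lambda\ge6$, and every predictor, the $(m,\Lambda,\theta)$-audit accepts it with probability at most $0.1$.*

## 4 THE TRADE-OFF BETWEEN TRAINING AND VALIDATION DATA

Theorem 1 identifies what to test. We next determine how much data the two parties need.

### 4.1 Decoys

The no-free-lunch argument of Anonymous (2027) assigns utilities independently to many groups of contexts. We show that an asymmetric form of this construction is the only obstruction to certification.

A *cube* on a list $x=(x_1,\dots,x_L)$, possibly with repetitions, is a product $\mu=\mu_1\otimes\cdots\otimes\mu_L$ of finitely supported distributions on $[0,1]^M$. Its *prediction* $\bar p_i$ is the vector of win probabilities averaged over $\mu_i$. A function $u$ *realizes* $v=(v_1,\dots,v_L)$ if $\|u(x_i)-v_i\|_\infty\le1/L$ for all $i$.

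The cube is *$\theta$-low* if, with probability at least $0.99$ over $v\sim\mu$, some $u\in\mathcal H$ with $f(\mathcal D_x,u)\le\theta$ realizes $v$. It is *$\theta$-high* if the same holds with $f(\mathcal D_x,u)\ge\theta$.

**Definition 4** (Decoy). *A list of contexts and predictions $(x_i,q_i)_{i\le d}$ is $\theta$-*forgeable *if some $\theta$-high cube on these contexts satisfies $\sum_i\|\bar p_i-q_i\|_\Pi\le1$.*

*For $L\ge d$, an $(L,d)$-*decoy *at $(\theta_0,\theta_1)$ is a $\theta_0$-low cube of length $L$ such that $(x_i,\bar p_i)_{i\in I}$ is $\theta_1$-forgeable for at least $99\%$ of the $d$-element sets $I\subseteq[L]$.*

The long cube prevents an honest ranker from learning more than its predictions. The short cubes let bad populations reproduce those predictions on a small validation sample.

**Theorem 2** (Characterization of certification). *Let $f$ be stable and $\theta_0<\theta_1$.*

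*(i) If an $(L,d)$-decoy at $(\theta_0,\theta_1)$ exists, then every protocol certifying $(\theta_0,\theta_1)$ has $N=\Omega(\sqrt L)$ or $n=\Omega(\sqrt d)$.*

*(ii) If $L\ge d\ge s(\gamma)$ and no $(L,d)$-decoy at $(\theta_0+2\gamma,\theta_1-2\gamma)$ exists, then some protocol certifies $(\theta_0,\theta_1)$ with $N=\mathrm{poly}(L,M)$ and $n=\widetilde O(M^2d^4)$.*

The validation size in part (ii) does not depend on $L$. By Theorem 1, the protocol can be replaced by the audit, at polynomial cost and with one further margin $\gamma$.

**Corollary 1.** *A metric is justifiable if and only if it is stable and, for each $\theta_0<\theta_1$, it has $(d,d)$-decoys at $(\theta_0,\theta_1)$ for only finitely many $d$.*

*Proof.* Necessity follows from Section 2.1 and part (i). For sufficiency, apply part (ii) with $\gamma=(\theta_1-\theta_0)/5$ and let the validator play both roles. □

### 4.2 Both parameters matter

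**Proposition 2** (Predictions can replace almost all validation data). *There is a constant $g>0$ such that, for all integers $K\ge k\ge3$, some two-model utility class has the following properties for the ranking metric $f_0$ and the thresholds $(-g,g)$.*

*(i) Certification is possible with $(N,n)=(O(K),O(1))$, and also with $(N,n)=(0,O(k))$.*

*(ii) Certification is impossible if $N+n\le K-3$ and $n\le k-3$.*

An unaided validator thus needs $\Theta(k)$ comparisons, while a sufficiently trained ranker reduces this to a constant. The amount of training required is set by a separate parameter.

**Limitations.** Our results are statistical, and selecting the slices may be computationally hard. The polynomials in Theorem 2 are not optimized. Both theorems use the requirement that soundness hold for every context distribution.

## A RELATED WORK

Statistical justifiability and its access models are due to Anonymous (2027), who prove that Lipschitz functions of finitely many tests are justifiable. Theorem 1 can be read as a converse in which the tests may depend on the unlabeled validation contexts. Aiyer et al. (2026) study related questions for generative models. Gölz et al. (2025) and Aiyer and Shao (2026) study how the number of comparisons per context limits the recovery of average utilities.

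The closest structural results concern testing Boolean functions under the uniform distribution, without a prover. Blais and Yoshida (2019) show that an $n$-sample testable property is essentially determined by averages over $2^{2^{O(n)}}$ parts. Dwork and Tankala (2025) use indistinguishability to obtain templates whose complexity depends on the tester's circuit size. Theorem 1 allows an unknown context distribution and an untrusted prover, and its overhead is nearly quadratic regardless of circuit size. Livni and Mansour (2019) show that statistics of several samples cannot in general be replaced by a fixed VC class of one-sample tests. Our slices avoid this obstacle by depending on the sample.

Definition 2 follows work on proofs for distribution testing and learning (Chiesa and Gur, 2018; Goldwasser et al., 2021; Herman and Rothblum, 2023; Mutreja and Shafer, 2023; Ngo and Kim, 2026). That literature gives protocols, lower bounds, and separations between learning and verification for various families of tasks. We know of no earlier result showing that predictions are a universal certificate, or characterizing both sample sizes for general metrics and classes. Polyanskiy and Wu (2019) show that product priors give tight lower bounds for separable functionals under convex constraints on the empirical distribution of the parameters. Theorem 2 needs neither separability nor convexity, but is only polynomially tight.

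Several of our tools are known. Lemma 2 is the hybrid-and-boosting argument for outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021), which is related to Sandroni's (2003) theorem on passing forecast tests. Lemma 3 is the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Resampling from an empirical distribution is standard in distribution-free lower bounds (Barber, 2020).

## B DEFERRED PROOFS

### B.1 Proof of Theorem 1

Fix the contexts $z$. The statistic $Z(G)$ is a sum of independent terms in $[-1,1]$ with total variance at most $|G|$. When outcomes follow $u$, Bernstein's inequality gives
$$\mathbb P\big(|Z(G)-R_u(G)|>\tfrac34r(G)\big)\le2\exp(-\Lambda).\tag{1}$$
When outcomes follow $q$, the same bound holds with $0$ in place of $R_u(G)$.

**Lemma 1** (From statistics to slices). *Let $V$ map $n$ comparisons to $[0,1]$, and fix $z\in\mathcal X^m$. For a predictor $p$, let $A_z(p)$ be the mean of $V$ on independent comparisons with contexts from $\mathcal D_z$ and outcomes from $p$. Suppose that*
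$$\kappa:=\frac14\sqrt{\frac{\rho m}{n(2+\log m)}}\ge1 .$$
*Then there is a family of at most $(mM^2)^{2n}$ slices such that, whenever $A_z(q)-A_z(p^u)\ge1/4$, one of them satisfies $|R_u(G)|>\kappa\sqrt{|G|}$.*

*Proof.* We may symmetrize $V$. Put $k=2n$, and let $\bar V$ be the function of $k$ comparisons that averages $V$ over all $n$-element subsets.

We first bound the influence of one input. For any i.i.d. input law, let $W_j(V)$ be the total variance of the degree-$j$ terms in the Hoeffding decomposition of $V$. Averaging over subsets gives
$$W_j(\bar V)=\frac{\binom nj}{\binom kj}W_j(V)\le2^{-j}W_j(V).$$
Let $\mathrm{Var}_i$ denote variance over input $i$ alone. The standard identity $\sum_i\mathbb E\,\mathrm{Var}_i(\bar V)=\sum_jjW_j(\bar V)$ (Efron and Stein, 1981), together with $\sum_jW_j(V)\le1/4$, yields
$$\mathbb E\,\mathrm{Var}_1(\bar V)\le\frac1{8k}.\tag{2}$$

For each list $w$ of $k-1$ comparisons with contexts in $z$, define
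$$g_w(j,e)=\bar V((z_j,e,1),w)-\bar V((z_j,e,0),w).$$
Our family consists of the nonempty sets $\{g_w>h\}$ and $\{-g_w>h\}$ with $h\ge0$. There are at most $(mM^2)^{k-1}$ lists and at most $mM^2$ such sets per list.

Write $p=p^u$, and set
$$\Delta(g)=\sum_{j,e}\Pi(e)g(j,e)\big(q_e(z_j)-p_e(z_j)\big),\qquad\|g\|^2=\sum_{j,e}\Pi(e)g(j,e)^2.$$
By the mean value theorem, the derivative of $t\mapsto A_z(p+t(q-p))$ is at least $1/4$ at some $t\in(0,1)$. Draw $w$ from the comparison law at this $t$. The derivative equals $(k/m)\,\mathbb E\Delta(g_w)$, so $\mathbb E\Delta(g_w)\ge m/(4k)$.

The variance of $\bar V$ over its first outcome alone averages to at least $\rho\,\mathbb E\|g_w\|^2/m$. Hence (2) gives $\mathbb E\|g_w\|\le\sqrt{m/(8k\rho)}$. Comparing the two expectations, some $g=g_w$ with $\|g\|>0$ satisfies
$$\Delta(g)\ge\tfrac12\sqrt{\rho m/n}\,\|g\|.\tag{3}$$

Suppose every slice in the family has $|R_u(G)|\le\kappa\sqrt{|G|}$. Since also $|R_u(G)|\le|G|$, we have $|\Delta(\mathbb 1_G)|\le\kappa\,\omega(|G|)$, where $\omega(a)=\min\{a,\sqrt a\}$. Let $g^*$ be the decreasing rearrangement on $[0,m]$ of the positive part $g_+$. The layer-cake formula and Cauchy–Schwarz give
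$$|\Delta(g_+)|\le\kappa\int_0^\infty\omega(|\{g>h\}|)\,dh=\kappa\int_0^mg^*(a)\,\omega'(a)\,da\le\kappa\|g_+\|\sqrt{1+\tfrac14\log m}.$$
The negative part obeys the same bound. Thus $|\Delta(g)|\le\kappa\|g\|\sqrt{2+\log m}$, contradicting (3). □

For a predictor $q$, let $T_q$ denote $m$ fresh comparisons with contexts from $\mathcal D$ and outcomes from $q$.

**Lemma 2** (Learning to pass a test). *Let $F(q,T)\in[0,1]$ be any function of a predictor and $m$ comparisons. Some learner using $10^4m^3$ comparisons outputs a random predictor $q$ such that, on every population with win probabilities $p$,*
$$\mathbb EF(q,T_p)\ge\mathbb EF(q,T_q)-0.01.$$

*Proof.* Let $\eta=1/(100m)$. Start from $q\equiv1/2$ and perform $\eta^{-2}$ rounds. In each round, draw $m$ fresh comparisons and a uniform position $t$. Keep the outcomes before $t$, and redraw those after $t$ from $q$. Let $\phi(x,e)$ be the value of $F(q,\cdot)$ with $(x,e,1)$ placed at position $t$, minus its value with $(x,e,0)$ placed there. Replace $q$ by $q-\eta\phi$, clipped to $\mathbb I$.

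Use the inner product of $L^2(\mathcal D\times\Pi)$. Given the current $q$, changing outcomes from simulated to real one at a time shows that
$$\mathbb EF(q,T_q)-\mathbb EF(q,T_p)=m\,\mathbb E\langle\phi,q-p\rangle .$$
Each update lowers $\|q-p\|^2$ by at least $2\eta\langle\phi,q-p\rangle-\eta^2$, and this quantity starts at most $1$. So $\langle\phi,q-p\rangle$ averages to at most $\eta$ over the rounds. Output the predictor held at the start of a uniformly random round. □

*Proof of Theorem 1.* For part (i), stability gives $f(\mathcal D_z,u)\ge\theta$ except with probability $\delta$. In that case the audit either rejects at once or selects a slice exposing the true $u$. By (1), that slice passes with probability at most $2\exp(-6)<0.005$.

For part (ii), let $V_S(T)$ be the protocol's acceptance probability when the ranker follows the honest strategy with data $S$. For each fixed $S$, this strategy is available to a dishonest ranker. So $\mathbb E_TV_S(T)\le1/3$ whenever $f\ge\theta$. Take the majority of a constant number of independent copies, and keep the names $N,n,V_S$. We then have:

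- For every $S$, $\mathbb E_TV_S(T)\le0.01$ on every population with $f\ge\theta$.
- On every population covered by part (ii), $\mathbb E_{S,T}V_S(T)\ge0.99$.

Fix $S$ and $q$, and apply Lemma 1 to $V_S$. For large $C$ we have $\kappa\ge5\sqrt\Lambda$, $(mM^2)^{2n}\le\exp(\Lambda)/200$, and $n^2/m\le0.01$.

Suppose $A_z(q)\ge1/2$. If $f(\mathcal D_z,u)\ge\theta$, then soundness on the population $(\mathcal D_z,u)$ gives $A_z(p^u)\le0.01$. Lemma 1 provides a slice with $|R_u(G)|>5\sqrt{\Lambda|G|}$. Since $|R_u(G)|\le|G|$, this forces $|G|>25\Lambda$, and so $|R_u(G)|>2r(G)$. The first step of the audit therefore finds a family. Whichever family it selects, (1) shows that outcomes simulated from $q$ pass with probability at least $0.99$.

Let $\mathrm{Aud}(q,T)\in\{0,1\}$ be the audit's decision, and let $V_S$ read the first $n$ comparisons of a longer sample. Then
$$\mathbb E\,\mathrm{Aud}(q,T_q)\ge\mathbb P\big(A_z(q)\ge\tfrac12\big)-0.01\ge2\,\mathbb EA_z(q)-1.01\ge2\,\mathbb EV_S(T_q)-1.02.$$
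The last step holds because $n$ draws from $z$ repeat a position with probability at most $n^2/(2m)$.

The learner draws $S$ and applies Lemma 2 to $F=(\mathrm{Aud}-2V_S+2)/3$. This transfers the preceding inequality to real outcomes:
$$\mathbb E\,\mathrm{Aud}(q,T_p)\ge2\,\mathbb EV_S(T_p)-1.05.$$
Averaging over $S$ gives acceptance probability at least $0.93$. □

### B.2 Proof of Proposition 1

Let $h=\lceil2/\zeta\rceil$, and choose $\eta>0$ with $\eta^2\le1/(8h)$ and $1/2\pm\eta\in\mathbb I$. Take two models and $\mathcal X=[k]$. Let $\mathcal H$ contain a utility $u_0$ with win probability identically $1/2$, and a utility for each pattern in $\{1/2\pm\eta\}^k$. Put $f=\mathbb E_{\mathcal D}|p^u-1/2|$, which does not depend on $\mathcal D$, and let $\theta=\eta$.

Under any $\mathcal D$, a block of $O(\sqrt k)$ comparisons repeats a context with probability at least $1/2$. The two outcomes at the first repetition agree with probability $1/2$ under $u_0$, and $1/2+2\eta^2$ otherwise. So $O(\eta^{-4})$ blocks give the required protocol.

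Now let $\mathcal D$ be uniform and $u=u_0$. Except with probability $k(m/k)^h\le1/k$, no context occurs more than $h$ times in $z$. Suppose the audit finds a family. For a uniformly random pattern $u$, the difference $R_u(G)-R_{u_0}(G)$ is a sum of independent signs whose squared coefficients total at most $\eta^2h|G|$. By Hoeffding's inequality, it exceeds $r(G)/4$ in absolute value with probability at most $2\exp(-\Lambda)$.

Hence some pattern $u$ has difference at most $r(G)/4$ on every selected slice. One of these slices exposes $u$, and on that slice $|R_{u_0}(G)|>\frac74r(G)$. By (1), it passes with probability at most $0.005$. □

### B.3 Proof of Theorem 2(i)

Let $\lambda=\max\{1,\beta\}$. Changing a utility vector by $\xi$ in the sup norm changes each win probability by at most $\lambda\xi/2$.

For a cube of length $L$, its *mean law* picks a uniform position $i$, reports $x_i$, and draws a pair and an outcome using $\bar p_i$. Suppose we instead draw $v\sim\mu$ once and generate $k$ comparisons from $v$. Unless a position repeats, the result has the same distribution as $k$ independent draws from the mean law. Replacing $v$ by a realizer costs at most $k\lambda/L$ in total variation. The two changes together cost $O(k^2/L)$.

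Let $\bar P$ be the mean law of the decoy. Let $\alpha$ be the acceptance probability of the honest protocol when $(S,T)\sim\bar P^{N+n}$. Since the decoy is $\theta_0$-low,
$$\alpha\ge\tfrac23-0.01-O\big((N+n)^2/L\big).$$

Consider the dishonest ranker that draws $S\sim\bar P^N$ and then acts honestly. For a forgeable set $I$, soundness shows that it is accepted with probability at most $1/3+0.01+O(n^2/d)$ when $T$ comes from the mean law of the corresponding high cube. Changing that cube's predictions to $(\bar p_i)_{i\in I}$ costs at most $n/d$.

Finally, average over $I$. At most $1\%$ of the sets are not forgeable. Moreover, $n$ uniform positions from a random $I$ are within $n^2/d$ in total variation of $n$ uniform positions from $[L]$. Therefore
$$\alpha\le\tfrac13+0.02+O(n^2/d).$$
Since $d\le L$, the two bounds conflict when $N\le c\sqrt L$ and $n\le c\sqrt d$ for a small constant $c$. □

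### B.4 Proof of Theorem 2(ii)

Rounding $[0,1]^M$ to precision $\xi$ uses at most $\exp(B)$ values, where $B=M\log\lceil1/\xi\rceil$.

**Lemma 3** (Pinning). *Let $w=(w_1,\dots,w_P)$ be random, with entries in a set of size at most $\exp(B)$. Draw $t$ uniformly from $\{0,\dots,h-1\}$, and let $W$ record $t$ independent uniform positions and the entries there. Let $\nu_j$ be the law of $w_j$ given $W$, and define*
$$\mathrm{dep}_k(W)=\mathbb E_{I\in[P]^k}\,\mathrm{TV}\Big(\mathrm{Law}(w_I\mid W),\ \bigotimes_{j\in I}\nu_j\Big).$$
*Then $\mathbb E\,\mathrm{dep}_k(W)\le k\sqrt{B/h}$.*

*Proof.* Let $a_t\in[0,B]$ be the entropy of the entry at a fresh uniform position, given that position and $t$ earlier positions with their entries. By the chain rule, for fixed $t$ the expected KL divergence between the two laws is $\sum_{i<k}(a_t-a_{t+i})$. Its average over $t$ telescopes to at most $k^2B/(2h)$. Apply Pinsker's and Jensen's inequalities. □

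**Lemma 4** (Test or forge). *Let $d\ge s(\gamma)$. There is an $n=\widetilde O(M^2d^4)$, with $n\ge d^2/\delta^2$, such that for every $\theta$ and every list $(z_j,q_j)_{j\le n}$ of contexts and predictions, one of the following holds.*

*(a) Some test of the pairs and outcomes at these contexts accepts with probability at least $0.99$ under $q$, and at most $0.01$ under every $u\in\mathcal H$ with $f(\mathcal D_z,u)\ge\theta$.*

*(b) The list $(z_j,q_j)_{j\in I}$ is $(\theta-\gamma)$-forgeable for all but a $302\delta$ fraction of $I\in[n]^d$.*

*Proof.* Put $\tau=\delta/d$, round to precision $\xi=\tau/(4\lambda)$, and let $h=\lceil d^2B/\delta^2\rceil$. Call $u\in\mathcal H$ *bad* if $f(\mathcal D_z,u)\ge\theta$. Let $\mathcal B$ contain one bad function for each rounded pattern that bad functions take on $z$. Then $|\mathcal B|\le\exp(nB)$. We repeat the following step while $\mathcal B$ is nonempty.

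Apply Lemma 3 to the rounded pattern of a uniform member of $\mathcal B$. With probability at least $1/2$, we have $\mathrm{dep}_d(W)\le2\delta$. With probability at least $3/4$, the set $\mathcal C\subseteq\mathcal B$ consistent with $W$ has size at least $\exp(-hB)|\mathcal B|/4$. Fix a $W$ with both properties, and let $\tilde p_j$ be the average of $p^u(z_j)$ over $u\in\mathcal C$.

*Case 1: $\frac1n\sum_j\|\tilde p_j-q_j\|_\Pi\le\tau$.* For uniform $I$, consider the cube $\bigotimes_{j\in I}\nu_j$. The summed distance of its predictions from $q$ has mean at most $2d\tau=2\delta$. It therefore exceeds $1$ for at most a $2\delta$ fraction of $I$.

By stability, a uniform $u\in\mathcal C$ has $f(\mathcal D_{z_I},u)\ge\theta-\gamma$ except with probability $\delta$. It also realizes its own rounded pattern on $I$. Since $\mathrm{dep}_d(W)\le2\delta$, a draw from the cube lacks such a realizer with probability at most $3\delta$, averaged over $I$. The cube is thus $(\theta-\gamma)$-high for all but a $300\delta$ fraction of $I$. This proves (b), and we stop.

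*Case 2: the average exceeds $\tau$.* Let $\phi(j,e)$ be the sign of $\tilde p_{j,e}-q_{j,e}$, and record the statistic
$$Z_\phi=\frac1n\sum_j\phi(j,e_j)(y_j-q_{j,e_j}).$$
Its mean under $u$ is at most $1$ and averages to more than $\tau$ over $\mathcal C$. So the mean is at least $\tau/2$ for at least a $\tau/2$ fraction of $\mathcal C$. Delete these functions from $\mathcal B$.

Each deletion removes at least a $\tau\exp(-hB)/8$ fraction of $\mathcal B$. If Case 1 never occurs, we record at most $9nB\exp(hB)/\tau$ statistics. Every bad $u$ shares its rounded pattern with a deleted function, so some recorded statistic has mean at least $\tau/4$ under $u$. All of them have mean zero under $q$.

Accept when every recorded statistic is below $\tau/8$. Hoeffding's inequality gives (a) once $n$ is a large constant multiple of $\tau^{-2}(hB+\log(nB/\tau))$. □

*Proof of Theorem 2(ii).* Take $n$ from Lemma 4. From now on, round to precision $\xi=\delta/(\lambda(L+n))$, with the corresponding $B$. Set
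$$h=\lceil(L+n)^2B/\delta^2\rceil,\qquad\ell=\lceil hB/\delta^2\rceil,\qquad N=(\ell n)^2/\delta,\qquad P=N+n.$$

**The protocol.** The validator sends its contexts $z'$, withholding the pairs and outcomes. The ranker replies with a randomized test of the withheld data. Call a test *safe* if it accepts with probability at most $0.01$ under every $u\in\mathcal H$ with $f(\mathcal D_{z'},u)\ge\theta_1-\gamma$. The validator runs the test if it is safe, and rejects otherwise. By stability, any ranker is accepted with probability at most $0.01+\delta$ when $f\ge\theta_1$.

**Reduction to a prior.** The honest ranker shuffles both parties' contexts into a list $z\in\mathcal X^P$. Given $z$, the validator's positions $J$ form a uniform list of $n$ distinct indices. If $f(\mathcal D,u)\le\theta_0$, then except with probability $\delta$, the true utility lies in
$$\mathcal H_z=\{u\in\mathcal H:f(\mathcal D_z,u)\le\theta_0+\gamma\}.$$

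Fix $z$. A *rule* maps $J$ and the data outside $J$ to a safe test. Rules form a compact convex subset of a finite-dimensional space, and acceptance probability is linear in the rule. It suffices to achieve acceptance probability $0.88$ against every finitely supported prior on $\mathcal H_z$. The minimax theorem then gives such a rule for each finite subset of $\mathcal H_z$, and compactness gives one for all of $\mathcal H_z$.

**A rule for a given prior.** Consider the following ideal experiment. Draw $u$ from the prior, and then draw conditionally independent blocks $Y_1,\dots,Y_\ell$. Each block consists of $n$ uniform positions of $z$ with fresh pairs and outcomes. For uniform $t\in[\ell]$, the ranker sees $O=(t,Y_1,\dots,Y_{t-1})$, and the validator holds $Y_t$, whose positions are $J$.

Let $Q_J$ be the law of the validator's pairs and outcomes given $(O,J)$. The ranker sends a safe test with the largest acceptance probability under $Q_J$. All positions in the experiment are distinct except with probability $(\ell n)^2/P\le\delta$. The actual ranker can therefore imitate this rule by subsampling its data, losing at most $\delta$.

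For the analysis, let $w_j$ be the rounding of $u(z_j)$, and generate $W$ as in Lemma 3 using independent randomness. Let $\nu_j$ be the law of $w_j$ given $(O,W)$, and let $q_j$ be the win probabilities averaged over $\nu_j$. Write $Q'_J$ for the law of independent pairs and outcomes generated from $(q_j)_{j\in J}$. We claim that
$$\mathbb E\,\mathrm{TV}(Q_J,Q'_J)\le3\delta.\tag{4}$$

We pass from $Q_J$ to $Q'_J$ in three steps, each costing at most $\delta$ in expectation.

1. Condition also on $W$. Its positions are independent of the blocks, and its entries have entropy at most $hB$. The chain rule bounds the mutual information between $W$ and $Y_t$, given $O$, by $hB/\ell\le\delta^2$. Apply Pinsker's inequality.
2. Round the utilities. This costs at most $n\lambda\xi\le\delta$.
3. Make the rounded utilities independent. Lemma 3, applied conditionally on $O$, bounds the cost by $n\sqrt{B/h}\le\delta$.

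**Failure would produce a decoy.** Call $(O,W)$ *typical* if the conditional law of $w$ has $\mathrm{dep}_L\le\sqrt\delta$. By Lemma 3 and Markov's inequality, this holds with probability at least $1-\sqrt\delta$. Fix a typical value. We claim that alternative (a) of Lemma 4, with $\theta=\theta_1-\gamma$, holds for $(z_j,q_j)_{j\in J}$ for at least $90\%$ of $J\in[P]^n$.

Suppose not. Let $\mathcal F\subseteq[P]^d$ contain the tuples whose contexts and predictions are $(\theta_1-2\gamma)$-forgeable. Let $\varphi(J)$ be the fraction of $I\in[n]^d$ with $J_I\in\mathcal F$. By Lemma 4, $\varphi(J)\ge1-302\delta$ with probability more than $0.1$.

Changing one entry of $J$ changes $\varphi$ by at most $d/n$. The Efron–Stein inequality gives $\mathrm{Var}(\varphi)\le d^2/n\le\delta^2$, and Chebyshev's inequality then gives $\mathbb E\varphi\ge1-306\delta$. At most a $d^2/n$ fraction of the tuples $I$ have a repetition. Thus $\mathcal F$ has density at least $1-307\delta$ in $[P]^d$.

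Now draw $L$ independent uniform positions of $z$, and form the cube with the corresponding marginals $\nu_j$. The posterior is supported on $\mathcal H_z$. By stability and typicality, a draw from this cube lacks a realizer with error at most $\theta_0+2\gamma$ with probability at most $\delta+\sqrt\delta$, averaged over the positions. Markov's inequality gives two bounds:

- The cube fails to be $(\theta_0+2\gamma)$-low with probability at most $100(\delta+\sqrt\delta)<0.11$.
- More than $1\%$ of its $d$-element subsets lie outside $\mathcal F$ with probability at most $30700\,\delta<0.04$.

Some choice of positions therefore gives an $(L,d)$-decoy at $(\theta_0+2\gamma,\theta_1-2\gamma)$. This contradiction proves the claim.

Whenever (a) holds, some safe test accepts with probability at least $0.99$ under $Q'_J$. The ranker's test is optimal for $Q_J$, so it accepts with probability at least $0.99-\mathrm{TV}(Q_J,Q'_J)$. By (4), the rule achieves at least
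$$(1-\sqrt\delta)(0.9)(0.99)-4\delta>0.88.$$
The honest ranker is thus accepted with probability at least $0.88-\delta>2/3$. □

### B.5 Proof of Proposition 2

With two models, identify a utility with its gap $t\in[-1,1]$, by setting $u(x,a)=(1+t)/2$ and $u(x,b)=(1-t)/2$. The win probability of $a$ is $\frac12+\frac12\tanh(\beta t/2)$.

By strict concavity, some $t_0\in(0,1/2)$ satisfies $\tanh(\beta/2)=2\tanh(\beta t_0/2)$. Put $c=\frac12\tanh(\beta t_0/2)$ and $g=(1-2t_0)/3$. The reported ranking is $a\succ b$. Contexts are pairs $(x,x')\in\mathbb F_3^K\times\mathbb F_3^k$, and $\mathcal H$ contains two types of utility.

- **Type $+$.** For $w\in\mathbb F_3^K$, the gap is $1$ on $A_w=\{\langle w,x\rangle=0\}$ and $-t_0$ elsewhere. The win probabilities are $\frac12+2c$ and $\frac12-c$.
- **Type $-$.** For $w'\in\mathbb F_3^k$, the gap is $-1$ on $A'_{w'}=\{\langle w',x'\rangle=0\}$ and $t_0$ elsewhere. The win probabilities are $\frac12-2c$ and $\frac12+c$.

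Let $\bar y=\mathbb E[y]-\frac12$ and $y_0=6cg/(1+t_0)$. For type $\pm$, the mean gap is $\pm g+2g\bar y/y_0$. For type $+$, the validator must accept when $\bar y\ge0$ and reject when $\bar y\le-y_0$. For type $-$, it must accept when $\bar y\ge y_0$ and reject when $\bar y\le0$.

For part (i), estimate $\bar y$ from $O(1)$ comparisons. Accept above $y_0/2$, and reject below $-y_0/2$. It remains to distinguish type $+$ with $\mathcal D(A_w)\ge1/3$ from type $-$ with $\mathcal D(A'_{w'})\ge1/3$. There are two ways to do so.

First, the mean of $\mathbb 1_A\cdot(y-\frac12-c)$ is nonpositive for every set $A$ under type $-$. In the remaining type $+$ case, it is at least $c/3$ for $A=A_w$. With $O(K)$ comparisons, the ranker finds one of the $3^K$ sets with mean at least $c/4$. The validator checks this set with $O(1)$ comparisons.

Second, the mean of $\mathbb 1_A\cdot(\frac12-c-y)$ is nonpositive for every $A$ under type $+$. In the remaining type $-$ case, it is at least $c/3$ for $A=A'_{w'}$. The validator can estimate all $3^k$ such means alone from $O(k)$ comparisons.

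For part (ii), let $\mathcal D$ be uniform. Every type $+$ utility must then be accepted, and every type $-$ utility rejected. If $N+n\le K-3$, the sampled vectors $x$ are linearly independent except with probability $1/54$. For uniform $w$, the outcomes in $S$ and $T$ are then independent fair coins.

Likewise, if $n\le k-3$ and $w'$ is uniform, the outcomes in $T$ are fair coins except with probability $1/54$. A dishonest ranker can generate $S$ from uniform contexts and fair coins, and then act honestly. It is accepted with average probability at least $2/3-2/54>1/3$, contradicting soundness. □
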